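\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\hD}{\widehat D}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Learning with Differentiable Graph Tests:\\ A Sharp Threshold at Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Djolonga and Krause made the Friedman-Rafsky and $k$-nearest neighbour tests differentiable by drawing the neighbourhood graph from a Gibbs measure, and proposed to train implicit generative models by fooling them. We determine when this principle is valid. At a fixed temperature all of these statistics converge to the same functional. With Euclidean edge weights, this functional is a divergence \emph{if and only if the dimension is at most five}. In these dimensions the tests are consistent against all alternatives, and maximizing the statistic at a suitable temperature estimates H\"older densities at the minimax rate. From dimension six on, at every temperature, every non-degenerate Gaussian target is outscored by a wrong model, against which the power tends to zero. In high dimensions all optimal models can be nearly singular to the target, and from dimension $150$ on every square-integrable monotone radial kernel fails. Finally, we characterize the radial weights that are valid in all dimensions. The weight $\log(1+\|x-y\|^2)$ is among them exactly when the temperature is at least one.
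\end{abstract}

\section{Introduction}
An implicit model is a distribution $Q$ that is available only through a sampler. One way of fitting it to a target $P$ is to adjust the sampler until a two-sample test cannot tell its output from the data. Djolonga and Krause~\cite{dk} proposed to use the Friedman-Rafsky (FR) and $k$-nearest neighbour ($k$-NN) tests for this purpose. These tests build a graph on the pooled sample and count the edges that join the two samples. To obtain gradients, Djolonga and Krause draw the graph from a Gibbs measure at temperature $\lambda$ and use the expected count.

The method rests on the premise that a model which fools the smoothed test is close to the target. The classical tests are consistent in every dimension, because their edges shrink as the sample grows and their statistics converge to an $f$-divergence. At a fixed positive temperature the edges do not shrink, so this argument does not apply, and the premise was supported in~\cite{dk} by experiments.

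In this paper we decide when the premise holds. For the Euclidean edge weights used in~\cite{dk}, it holds at all temperatures when $d\le5$ and fails at all temperatures when $d\ge6$ (Theorem~\ref{thm:five}). The threshold is the same for the FR test and for every $k$. In high dimensions the failure is as large as it can be: the true model makes half of the edges cross, while a wrong one can make almost all of them cross. We then show that no other local radial weight removes the problem in high dimensions (Theorem~\ref{thm:local}), and we characterize the weights that work in all dimensions at once (Theorem~\ref{thm:free}). Our positive results are quantitative, and in Section~\ref{sec:learn} we turn them into finite-sample guarantees for testing and learning. All proofs are in Appendix~\ref{app}.

\paragraph{Related work.}
The FR test was introduced in~\cite{fr}. Its consistency is due to Henze and Penrose~\cite{hp}, and that of the $k$-NN test to Schilling~\cite{schilling} and Henze~\cite{henze}. Bhattacharya~\cite{b19,b20} showed that these tests have no power against parametric alternatives at distance $n^{-1/2}$ and studied their detection thresholds, and Kanekar~\cite{kanekar} treated growing $k$. These results concern shrinking neighbourhoods. We know of no earlier result on whether the smoothed tests are consistent against all alternatives.

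The maximum mean discrepancy (MMD)~\cite{gretton}, used for learning in~\cite{li,dziugaite}, is non-negative as soon as its kernel is positive semidefinite. For graph tests this is not enough, because the kernel is normalized by the data. Bellemare et al.~\cite{bellemare} pointed out that a mini-batch loss can have the wrong optimum. The failure that we find persists for infinitely large batches. Minimax rates for adversarially trained models have been obtained by Liang~\cite{liang}, among others.

Our proofs draw on two other areas. Von Luxburg, Radl and Hein~\cite{lrh} showed that effective resistances in large graphs are close to sums of inverse degrees. We use an averaged form of this fact, obtained by comparing a lower bound with the known sum over all edges, in the spirit of Nachmias and Peres~\cite{np} and K\'usz~\cite{kusz}. Next, the condition for validity turns out to be a kernel form of \emph{weighted positivity}, which Maz'ya~\cite{mazya} used to study boundary regularity for higher order elliptic equations. Eilertsen analyzed this property for fractional Laplacians~\cite{e00}, and proved that $(1-d^2/dx^2)^j$ on the line has it exactly for $j\le3$~\cite{e99}. Our obstruction for $d\ge6$ is of this one-dimensional kind and has the same critical exponent. Our positive result needs the corresponding inequality for $(1-\Delta)^3$ on $\R^5$, which to our knowledge is new. Theorem~\ref{thm:free} is an analogue of Schoenberg's description~\cite{schoenberg} of the radial kernels that are positive semidefinite in all dimensions.

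\section{Smoothed Graph Tests}
We recall the construction of~\cite{dk}, with equal sample sizes as in all of its experiments. Let $n\ge4$ be even. The points $x_1,\dots,x_{n/2}\in\R^d$ come from $P$ and carry the label $s_i=1$. The points $x_{n/2+1},\dots,x_n$ come from $Q$ and carry $s_i=-1$. We write $P_n$ and $Q_n$ for the two empirical measures.

An edge between $x$ and $y$ has weight $\omega(\|x-y\|)$, where $\omega$ is continuous, non-decreasing and unbounded, and $\omega(0)=0$. The \emph{Euclidean weight} is $\omega(r)=r$. For a temperature $\lambda>0$ put
\[
\kappa(r)=e^{-\omega(r)/\lambda},\qquad K(x,y)=\kappa(\|x-y\|),\qquad K_{ij}=K(x_i,x_j).
\]
A random edge set $U$ on $\{1,\dots,n\}$ is drawn with probability proportional to $\prod_{e\in U}K_e$ from one of the following two families.

\paragraph{Friedman-Rafsky.} The set $U$ is a spanning tree, and has $m=n-1$ edges.

\paragraph{$k$-nearest neighbours.} Every vertex receives directed edges from exactly $k$ other vertices, so that $m=kn$. The number $k<n$ is fixed.

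\medskip
The smoothed statistic $T$ is the expected number of edges of $U$ whose end points have different labels. It is convenient to rescale it as
\begin{equation}\label{eq:hD}
\hD=1-\frac{2T}{m}=\sum_{i<j}a_{ij}s_is_j ,
\end{equation}
where $ma_{ij}$ is the expected number of edges between $i$ and $j$, so that $\sum_{i<j}a_{ij}=1$. Let $\hD_\pi$ be the value of \eqref{eq:hD} after a uniformly random permutation $\pi$ of the labels. The test rejects at level $\alpha\in(0,1)$ if $\Pr_\pi(\hD_\pi\ge\hD)\le\alpha$. A model is trained by maximizing $T$, or its standardized version $t=(\E_\pi\hD_\pi-\hD)/(\mathrm{Var}_\pi\hD_\pi)^{1/2}$.

For a finite signed measure $\nu$ and a symmetric kernel $G$ we write $G\nu=\int G(\cdot,y)\,d\nu(y)$ and $G[\nu]=\iint G\,d\nu\,d\nu$. A continuous kernel is positive semidefinite (PSD) if $G[\nu]\ge0$ for all finitely supported $\nu$, or equivalently for all compactly supported $\nu$. We put $\MMD(P,Q)^2=K[P-Q]$, and normalize the total variation distance $\TV$ to lie in $[0,1]$.

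\section{The Limiting Statistic}
We first show that the choice of the graph does not matter for large samples. For probability measures $P$ and $Q$ define
\[
D(P,Q)=\frac12\int\frac{KP-KQ}{KP+KQ}\,d(P-Q).
\]
The error of approximating $\hD$ by $D$ is controlled by
\[
\delta_n=\frac1n\sum_{i=1}^n\Big(\sum_{j=1}^nK_{ij}\Big)^{-1}\in[1/n,1].
\]
If the points can be split into $J$ groups of diameter at most $r$, then each group contributes at most $1/\kappa(r)$ to the outer sum, so that
\begin{equation}\label{eq:cover}
\delta_n\le J/(n\kappa(r)).
\end{equation}

\begin{thm}\label{thm:limit}
Let $C_0=10$ for the FR test and $C_0=2k(k-1)+6$ for the $k$-NN test. For all points $x_1,\dots,x_n$,
\begin{equation}\label{eq:det}
|\hD-D(P_n,Q_n)|\le C_0\delta_n,\qquad \E_\pi\hD_\pi=-\frac1{n-1},\qquad \E_\pi\hD_\pi^2\le C_0^2\delta_n^2 .
\end{equation}
For iid samples from arbitrary $P$ and $Q$ and a fixed $\kappa$, we have $\hD\to D(P,Q)$ almost surely. If $D(P,Q)>0$, the power tends to one and $t\to-\infty$ almost surely. If $D(P,Q)<0$, the power tends to zero and $t\to+\infty$ almost surely.
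\end{thm}

We call $\kappa$ \emph{proper} on $\R^d$ if $D(P,Q)\ge0$ for all $P$ and $Q$ on $\R^d$. This is the least that the method needs. Indeed, if $D(P,Q)<0$, then for all large batches the wrong model $Q$ has a larger expected $T$ than $P$ itself. Moreover, its $t$-statistic diverges, while that of $P$ stays bounded in probability.

\paragraph{A criterion for properness.}
The functional $D$ is not quadratic, but its sign is governed by a single quadratic form. Let
\[
G(x,y)=K(x,y)\Big(\frac1{\kappa(\|x\|)}+\frac1{\kappa(\|y\|)}\Big),\qquad \cE_M(h)=\int\frac{Kh}{KM}\,dh ,
\]
so that $D(P,Q)=\cE_M(h)$ for $M=(P+Q)/2$ and $h=(P-Q)/2$.

\begin{lem}\label{lem:crit}
\begin{enumerate}[(i)]
\item The kernel $\kappa$ is proper on $\R^d$ if and only if $G$ is PSD on $\R^d$.
\item Let $\Phi$ be a bounded continuous map from $\R^d$ to a Banach space such that $\|\nu\|_\Phi=\|\int\Phi\,d\nu\|$ is invariant under translations of $\nu$. Suppose that $G[\nu]\ge2\|\nu\|_\Phi^2$ for all compactly supported $\nu$. Then $\cE_M(h)\ge\|h\|_\Phi^2$ for every probability measure $M$ and every compactly supported $h$, and $D(P,Q)\ge\frac14\|P-Q\|_\Phi^2$ for all $P$ and $Q$.
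\end{enumerate}
\end{lem}

\section{Proper and Improper Edge Weights}
\paragraph{The Euclidean weight.}
For $d\le5$, let $N_\lambda$ be the law of the first $d$ coordinates of a random vector in $\R^5$ with density proportional to $e^{-\|x\|/\lambda}$. We use the same symbol for its density. Its Fourier transform $(1+\lambda^2\|\xi\|^2)^{-3}$ has no zeros, so $N_\lambda*P$ determines $P$. The following is our main result.

\begin{thm}\label{thm:five}
Let $\omega(r)=r$, and let $\lambda>0$ be arbitrary.
\begin{enumerate}[(i)]
\item If $d\le5$, then for all probability measures $P$ and $Q$ on $\R^d$,
\[
D(P,Q)\ge\tfrac3{20}\,\TV(N_\lambda*P,\,N_\lambda*Q)^2 .
\]
In particular, the smoothed tests are consistent against every alternative $P\ne Q$.
\item If $d\ge6$, and $P$ has a positive continuous density and $\int e^{\|x\|/\lambda}dP<\infty$, then there is a $Q$ with a positive continuous density such that $D(P,Q)<0$.
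\item For every $\eps>0$ there are a dimension $d$ and measures $P,Q$ on $\R^d$ with $D(P,Q)\le-1+\eps$. Every $Q'$ that comes within $\eps$ of minimizing $D(P,\cdot)$ satisfies
\[
\E\min\{1,\|X-Y\|/(2\lambda)\}\ge1-2\eps
\]
for all couplings of $X\sim P$ and $Y\sim Q'$. In particular, $\TV(P,Q')\ge1-2\eps$.
\end{enumerate}
\end{thm}

The number five arises as follows. Far from the origin the function $\|x\|$ is nearly linear. There, for $\lambda=1$, the form $G$ becomes a rescaled convolution with symbol
\[
\Re\big(\tfrac34+\|\xi\|^2+i\xi_1\big)^{-(d+1)/2}.
\]
The largest argument of $\frac34+\|\xi\|^2+i\xi_1$ is $\pi/6$, so the symbol is non-negative exactly when $\frac{d+1}2\cdot\frac\pi6\le\frac\pi2$. This leads to (ii). For $d=5$ the symbol touches zero, which leaves no room for approximating $\|x\|$ by a linear function. We use instead an exact sum-of-squares identity, which gives the following inequality.

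\begin{lem}\label{lem:sos}
Let $\nu\in C_c^\infty(\R^5)$ be real, and let $u=e^{-\|\cdot\|}*\nu$. Then
\[
\int e^{\|x\|}\,u\,(1-\Delta)^3u\,dx\ \ge\ \frac92\int e^{\|x\|}\frac{u^2}{\|x\|^2}\,dx .
\]
\end{lem}

\paragraph{Other local weights.}
The construction of~\cite{dk} allows any edge weight, so one may hope to restore properness by changing $\omega$, perhaps in a way that depends on $d$. In high dimensions this is impossible for every kernel that is local in the following weak sense. We have not optimized the number $150$.

\begin{thm}\label{thm:local}
If $d\ge150$ and $\int_{\R^d}\kappa(\|x\|)^2dx<\infty$, then $\kappa$ is not proper on $\R^d$.
\end{thm}

\paragraph{Weights that work in all dimensions.}
Heavy tails are therefore needed, and we can say exactly which kernels work. Recall that a Bernstein function is a continuous non-negative function on $[0,\infty)$ whose derivative is completely monotone on $(0,\infty)$. Examples are $(1+a)^p$ for $0<p\le1$.

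\begin{thm}\label{thm:free}
Let $\varphi(a)=\kappa(\sqrt a)$.
\begin{enumerate}[(i)]
\item The kernel $\kappa$ is proper on $\R^d$ for all $d$ if and only if $\varphi(a+b)(\varphi(a)+\varphi(b))$ is a PSD kernel on $[0,\infty)$.
\item In that case $r^2\kappa(r)$ is non-decreasing, so $\kappa$ cannot decay faster than $r^{-2}$.
\item If $1/\varphi$ is a Bernstein function, then in every dimension $D(P,Q)\ge\frac18\MMD(P,Q)^2$, and this is positive whenever $P\neq Q$.
\end{enumerate}
\end{thm}

For example, the weight
\begin{equation}\label{eq:log}
\omega(r)=\log(1+r^2/\sigma^2)
\end{equation}
gives $\kappa(r)=(1+r^2/\sigma^2)^{-1/\lambda}$. By (ii) and (iii), its tests are consistent against all alternatives in all dimensions \emph{if and only if $\lambda\ge1$}. At the critical temperature $\kappa$ is the Student kernel of t-SNE~\cite{tsne}. The algorithms of~\cite{dk} apply to \eqref{eq:log} without change. As this weight is strictly increasing in the distance, it smooths the same classical tests as the Euclidean one.

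\section{Testing and Learning}\label{sec:learn}
Because \eqref{eq:det} is deterministic, our lower bounds on $D$ also apply to models that were fitted to the data. We consider distributions on a bounded set $\mathcal X$ in two settings, each with a distance $\Lambda$ and an error level $\bar\delta$.
\begin{enumerate}[(A)]
\item The weight is Euclidean, $d\le5$, $\lambda\le1$ and $\mathcal X=[0,1]^d$. We put $\Lambda(P,Q)^2=\frac3{20}\TV(N_\lambda*P,N_\lambda*Q)^2$ and $\bar\delta=1/(n\lambda^d)$.
\item The function $1/\varphi$ is a Bernstein function, $d$ is arbitrary and $\mathcal X$ has diameter $R$. We put $\Lambda^2=\frac18\MMD^2$ and $\bar\delta=1/(n\kappa(R))$.
\end{enumerate}
Given iid data $x_1,\dots,x_{n/2}$ from $P$, the training objective $\mathcal L(Q)$ is the expectation of $T/m$ over a fresh sample of size $n/2$ from $Q$. We say that an estimator $\widehat Q$ is \emph{$\eta$-trained} if $\mathcal L(\widehat Q)\ge\mathcal L(P)-\eta$, where $\eta\ge0$. A maximizer of $\mathcal L$ over any class that contains $P$ is $0$-trained.

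\begin{thm}\label{thm:learn}
In settings (A) and (B) the following hold, with a constant $C$ that depends only on $C_0$.
\begin{enumerate}[(i)]
\item The test fails to reject with probability at most $C\bar\delta/(\sqrt\alpha\,\Lambda(P,Q)^2)$.
\item Every $\eta$-trained $\widehat Q$ satisfies $\E\Lambda(\widehat Q,P)^2\le C(\bar\delta+\eta)$.
\item In setting (A), let $\beta>0$, and let $\mathcal F$ consist of the densities on $\R^d$ that are supported in $\mathcal X$ and have $\beta$-H\"older norm at most $B$. Take $\lambda=n^{-1/(2\beta+d)}$. If $P\in\mathcal F$, then every $\eta$-trained $\widehat Q\in\mathcal F$ satisfies
\[
\E\,\TV(\widehat Q,P)^2\le C'\big(n^{-2\beta/(2\beta+d)}+\eta\big),
\]
where $C'$ depends only on $C_0$, $\beta$ and $B$.
\end{enumerate}
\end{thm}

By (i), at a fixed temperature the smoothed tests detect all alternatives whose distance $\Lambda$ is a large multiple of $n^{-1/2}$. The classical tests have no power at this scale~\cite{b19}, so smoothing does increase the power, as was observed numerically in~\cite{dk}. Part (ii) needs no bound on the complexity of the model class, and in setting (B) it does not involve the dimension. The rate in (iii) is the minimax rate for H\"older densities~\cite{yb}, and it is attained at every smoothness level.

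\paragraph{Small batches.}
The error $\bar\delta$ is large for small mini-batches. For the $1$-NN test, a slight change makes $P$ the exact optimum at every batch size. Let $p_{ij}=K_{ij}/\sum_{l\ne i}K_{il}$ be the probability that $j$ is the neighbour of $i$, so that $\hD=\frac1n\sum_{i\neq j}s_is_jp_{ij}$. We replace these probabilities by their odds, and draw the labels at random.

\begin{thm}\label{thm:odds}
Consider setting (A) or (B), with any $n\ge3$. Draw the pairs $(s_i,x_i)$ independently, where $s_i$ is a uniform sign, and $x_i\sim P$ if $s_i=1$ and $x_i\sim Q$ otherwise. Then
\[
\E\Big[\frac1n\sum_{i\ne j}s_is_j\frac{p_{ij}}{1-p_{ij}}\Big]\ge\Lambda(P,Q)^2 ,
\]
and the left side is zero when $Q=P$. Hence $Q=P$ is its unique minimizer.
\end{thm}

\section{Conclusion}
With Euclidean weights, the smoothed graph tests identify the distribution exactly up to dimension five. In high dimensions no local radial weight is proper, while the logarithmic weight \eqref{eq:log} with $\lambda\ge1$ is proper in all dimensions. Our negative results concern a fixed temperature, and do not exclude consistency when $\lambda\to0$ with $n$. Our learning results concern the value of the objective, and do not address the convergence of gradient methods. Two questions remain open. The first is the largest dimension that admits a proper square-integrable kernel, which lies between $5$ and $149$. The second is whether the unmodified FR statistic with weight \eqref{eq:log} and $\lambda\ge1$ is maximized in expectation by $P$ at every batch size.

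\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For $i\ne j$ let $w_i=\sum_{l\ne i}K_{il}$, $p_{ij}=K_{ij}/w_i$ and $b_{ij}=(p_{ij}+p_{ji})/n$. Both $a$ and $b$ are probability vectors indexed by the pairs $i<j$. Put $\eps=\frac1n\sum_{i\ne j}p_{ij}^2$. Since $K\le1$, we have $\sum_jp_{ij}^2\le\min\{1,1/w_i\}\le2/(1+w_i)$, so $\eps\le2\delta_n$. We claim that
\begin{equation}\label{eq:l1}
\|a-b\|_1\le c\,\eps\le2c\,\delta_n,
\end{equation}
where $c=2$ for FR and $c=k(k-1)$ for $k$-NN. Note that $C_0=2c+6$.

For FR, Kirchhoff's formula gives the edge probabilities as $\mu_{ij}=K_{ij}R_{ij}$, where $R_{ij}$ is the effective resistance for the conductances $K$. If $L$ is the weighted Laplacian, then $R_{ij}=\sup_f\{2(f_i-f_j)-f^\top Lf\}$; see~\cite{lp} for both facts. Taking $f_i=1/w_i$, $f_j=-1/w_j$ and $f=0$ elsewhere, we obtain
\[
\mu_{ij}\ge p_{ij}+p_{ji}-2p_{ij}p_{ji}.
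\]
Hence the positive parts of the numbers $nb_{ij}-\mu_{ij}$ sum to at most $\sum_{i<j}2p_{ij}p_{ji}\le n\eps$. The numbers themselves sum to $n-(n-1)=1$, so $\|nb-\mu\|_1\le2n\eps-1$. As $\|a-\mu/n\|_1=1/n$, this proves \eqref{eq:l1}.

For $k$-NN, the neighbours of $i$ are distributed as $k$ independent draws from $(p_{ij})_j$, conditioned on being distinct. Under this conditioning the first draw equals $j$ with probability $\Pr(j\to i\in U)/k$. A repetition has probability at most $\binom k2\sum_jp_{ij}^2$, and conditioning on its absence changes any law by at most twice this amount in $\ell_1$. Averaging over $i$ proves \eqref{eq:l1}.

Now let $g_i=s_i\sum_{j\neq i}p_{ij}s_j\in[-1,1]$. Then
\[
\sum_{i<j}b_{ij}s_is_j=\frac1n\sum_ig_i,\qquad D(P_n,Q_n)=\frac1n\sum_i\frac{1+w_ig_i}{1+w_i}.
\]
These differ by at most $2\delta_n$, which with \eqref{eq:l1} gives the first claim in \eqref{eq:det}.

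The labels sum to zero. Therefore, under a random permutation, a product of two distinct labels has mean $-1/(n-1)$, and a product of four has mean $3/((n-1)(n-3))\le16/n^2$. This gives the second claim. In the expansion of $\E_\pi\hD_\pi^2$, the pairs that share exactly one vertex contribute negatively, so $\E_\pi\hD_\pi^2\le\|a\|_2^2+16\delta_n^2$. Moreover $\|b\|_2^2\le2\eps/n\le4\delta_n^2$, so that $\|a\|_2\le(2+2c)\delta_n$ by \eqref{eq:l1}. This gives the third claim.

For iid samples, almost surely $P_n\to P$ and $Q_n\to Q$ weakly. As $K$ is bounded and uniformly continuous, $KP_n\to KP$ and $KQ_n\to KQ$ locally uniformly, and the limits are positive. The integrands in $D(P_n,Q_n)$ thus converge locally uniformly and are bounded by one. By tightness, $D(P_n,Q_n)\to D(P,Q)$. The points in a fixed ball contribute $O(1/n)$ to $\delta_n$, and the others contribute at most their proportion, so $\delta_n\to0$. Hence $\hD\to D(P,Q)$ and $\E_\pi\hD_\pi^2\to0$. If $D(P,Q)\ne0$, then $\hD$ eventually differs from $\E_\pi\hD_\pi$, so the permutation variance is positive. The claims about $t$ follow, and those about the power follow from Chebyshev's inequality.
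\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Let $h$ have compact support, let $w=KM$, and define $d\nu_z(x)=K(x,z)\,dh(x)/w(x)$. Then $\int\nu_z\,dM(z)=h$. By symmetrizing, and expanding $w$ in the numerator only, we get
\begin{equation}\label{eq:mix}
2\cE_M(h)=\iint K(x,y)\frac{w(x)+w(y)}{w(x)w(y)}\,dh(x)\,dh(y)
=\int\!\!\iint G(x-z,y-z)\,d\nu_z(x)\,d\nu_z(y)\,dM(z).
\end{equation}
Under the assumption of (ii), Jensen's inequality gives $\cE_M(h)\ge\int\|\nu_z\|_\Phi^2\,dM(z)\ge\|h\|_\Phi^2$. This bounds $D(P,Q)$ for compactly supported $P$ and $Q$. In general, we condition both measures on a large ball and pass to the limit, using the weak continuity of $D$ shown in the previous proof. This proves (ii), and the choice $\Phi=0$ proves the ``if'' part of (i).

Conversely, suppose that $G[\nu]<0$ for a finitely supported $\nu$ of total mass $c$. Let $h=\nu-c\delta_z$ and $M=\theta\delta_0+(1-\theta)\delta_z$, where $\delta_z$ is the point mass at $z$. Since $\kappa$ vanishes at infinity,
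\[
\cE_M(h)\to\frac{G[\nu]}{2\theta}+\frac{c^2}{1-\theta}\qquad\text{as }\|z\|\to\infty .
\]
Fix a small $\theta$ and then a large $z$ such that $\cE_M(h)<0$. The positive and negative parts $h_\pm$ have equal mass, so $P=(M+2\eps h_+)/Z$ and $Q=(M+2\eps h_-)/Z$ are probability measures for the same constant $Z$. For small $\eps>0$,
\[
D(P,Q)=\frac{\eps^2}Z\int\frac{Kh}{KM+\eps K|h|}\,dh<0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sos}]
Write $r=\|x\|$. The function $u$ is smooth, and all its derivatives are $O(e^{-r})$. The function $(1-\Delta)^3u$ is a multiple of $\nu$, and so has compact support. Let $Y$ run through a real orthonormal basis of spherical harmonics on $S^4$, and let $u_Y(r)=\int_{S^4}u(r\theta)Y(\theta)\,d\theta$, which is smooth on $[0,\infty)$. By Parseval's identity on each sphere, the left side of the lemma equals $\sum_YI_Y$, where
\[
I_Y=\int_0^\infty e^r\,u_Y\,\big((1-\Delta)^3u\big)_Y\,r^4\,dr .
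\]
Fix $Y$ of degree $\ell$, and put
\[
q=(\ell+1)(\ell+2)\ge2,\qquad V=q/r^2,\qquad \phi=e^{r/2}u_Y,\qquad v=r^2\phi .
\]
In polar coordinates, $r^2((1-\Delta)u)_Y=(1-\partial_r^2+V)(r^2u_Y)$. Conjugation by $e^{r/2}$ turns this operator into
\[
A=S+\partial_r,\qquad\text{where } S=\tfrac34-\partial_r^2+V .
\]
Thus $A^jv=e^{r/2}r^2((1-\Delta)^ju)_Y$ and $I_Y=\int vA^3v$. Here and below, integrals are over $(0,\infty)$.

Each $A^jv$ is smooth on $[0,\infty)$, is $O(r^2)$ at zero, and decays exponentially together with its derivatives. Consequently $v$, $v'$ and $y=Sv=Av-v'$ are smooth and vanish at zero. For such functions,
\[
\int f\,Sg=\langle f,g\rangle_S:=\int f'g'+(\tfrac34+V)fg ,
\]
and none of the following integrations by parts has a boundary term. First,
\[
I_Y=\int(y-v')\,A^2v=\int(y-v')(S+\partial_r)(y+v')=\|y\|_S^2-\|v'\|_S^2+2\int yv''.
\]
Next, since $\langle y,v\rangle_S=\int y^2$ and $\|v\|_S^2=\int yv$,
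\[
\|y-\tfrac32v\|_S^2=\|y\|_S^2-3\int y\,(y-\tfrac34v)=\|y\|_S^2-3\int y\,(Vv-v'').
\]
Subtracting, and substituting $y=\frac34v-v''+Vv$, we find
\begin{align*}
I_Y-\|y-\tfrac32v\|_S^2&=\int(\tfrac34v-v''+Vv)(3Vv-v'')-\int\big(v''^2+\tfrac34v'^2+Vv'^2\big)\\
&=\int\tfrac94Vv^2+3V^2v^2-4Vvv''-Vv'^2 .
\end{align*}
We now insert $v=r^2\phi$. Using $\int r\phi\phi'=-\frac12\int\phi^2$ and $\int r^2\phi\phi''=\int(\phi^2-r^2\phi'^2)$, we get
\begin{align*}
\int Vvv''&=q\int\phi\,(2\phi+4r\phi'+r^2\phi'')=q\int(\phi^2-r^2\phi'^2),\\
\int Vv'^2&=q\int(2\phi+r\phi')^2=q\int(2\phi^2+r^2\phi'^2).
\end{align*}
Together with $Vv^2=qr^2\phi^2$ and $V^2v^2=q^2\phi^2$, this yields the identity
\begin{equation}\label{eq:sos}
I_Y=\|y-\tfrac32v\|_S^2+3q\int\Big(\tfrac34r^2\phi^2+r^2\phi'^2+(q-2)\phi^2\Big).
\end{equation}
As $q\ge2$, all terms are non-negative, and $I_Y\ge\frac92\int e^ru_Y^2\,r^2\,dr$. Summing over $Y$ finishes the proof.
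\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
By scaling we can assume that $\lambda=1$. We use the classical formula
\begin{equation}\label{eq:ft}
\int_{\R^d}e^{-\|x\|-i\xi\cdot x}\,dx=Z_d\,(1+\xi\cdot\xi)^{-(d+1)/2},\qquad Z_d=\int_{\R^d}e^{-\|x\|}dx,
\end{equation}
which by analytic continuation also holds for complex $\xi$ with $\|\operatorname{Im}\xi\|<1$.

(i) Let $d=5$, $\nu\in C_c^\infty$ and $u=K\nu=Z_5\,N_1*\nu$. By \eqref{eq:ft}, $(1-\Delta)^3u=Z_5\nu$, so the left side of Lemma~\ref{lem:sos} equals $\frac12Z_5G[\nu]$. We also have $\int\|x\|^2e^{-\|x\|}dx=30Z_5$. The Cauchy-Schwarz inequality and Lemma~\ref{lem:sos} give
\[
Z_5^2\,\|N_1*\nu\|_1^2\le30Z_5\int e^{\|x\|}\frac{u^2}{\|x\|^2}\,dx\le\frac{10}3Z_5^2\,G[\nu].
\]
That is, $G[\nu]\ge2\cdot\frac3{20}\|N_1*\nu\|_1^2$. By mollification this extends to all compactly supported signed measures. Lemma~\ref{lem:crit}(ii), with $\Phi(x)=\sqrt{3/20}\,N_1(\cdot-x)\in L^1$, proves the claim. For $d<5$ we embed $\R^d$ in $\R^5$. This leaves $G[\nu]$ unchanged, and projecting back to $\R^d$ does not increase the $L^1$ norm, so the same bound on $G[\nu]$ holds.

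(ii) By \eqref{eq:ft} and Plancherel's theorem, for every real $g\in L^2(\R^d)$,
\begin{equation}\label{eq:symbol}
\iint e^{-\|x-y\|+(x_1-y_1)/2}g(x)g(y)\,dx\,dy=\frac{Z_d}{(2\pi)^d}\int|\hat g(\xi)|^2\,\Re\big(\tfrac34+\|\xi\|^2+i\xi_1\big)^{-(d+1)/2}d\xi ,
\end{equation}
where subscripts now denote coordinates. As $\xi$ moves from $0$ to $\frac{\sqrt3}2e_1$, the argument of $\frac34+\|\xi\|^2+i\xi_1$ takes all values in $[0,\pi/6]$. For $d\ge6$ we have $(d+1)\pi/12>\pi/2$, so the bounded continuous symbol in \eqref{eq:symbol} is negative on a non-empty symmetric open set. Take a non-zero real Schwartz function $g_0$ whose Fourier transform is supported in this set. Then \eqref{eq:symbol} is negative for $g=\partial_2g_0$. By approximation in $H^1$, the same holds for some $g_0\in C_c^\infty$. The function $h=e^{-x_1/2}\partial_2g_0\in C_c^\infty$ then satisfies
\[
\int h=0,\qquad\int e^{x_1}h\,Kh<0 .
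\]
By dominated convergence, $e^RKP(x+Re_1)\to e^{-x_1}\int e^{y_1}dP(y)$ as $R\to\infty$. The convergence is locally uniform, because $\log KP$ is $1$-Lipschitz. Hence $h_R=h(\cdot-Re_1)$ satisfies $\cE_P(h_R)<0$ for some $R$. For small $\eps>0$, the measure $Q=P-2\eps h_R$ has a positive continuous probability density, and $D(P,Q)=\eps^2\cE_{P-\eps h_R}(h_R)<0$.

(iii) We first build an example for the Gaussian kernel $e^{-\|x-y\|^2}$. Fix an even integer $L>2/\eps$ and an integer $N>L^2$. Take a rooted tree with levels $0,\dots,L-1$, in which every internal node has $N^5$ children. Let $M$ give mass $N^{-5j_u}/L$ to a node $u$ at level $j_u$. Let $P$ and $Q$ be the restrictions of $2M$ to the even and the odd levels. Choose points $x_u$ with
\[
\|x_u-x_v\|^2=\big((j_u-j_v)^2+3\,\mathrm{dist}(u,v)\big)\log N ,
\]
where $\mathrm{dist}$ is the distance in the tree. This is possible because $\mathrm{dist}(u,v)$ is the squared distance between the edge indicator vectors of the paths from the root to $u$ and to $v$.

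Fix $u$, and consider the nodes whose path from $u$ goes $i$ steps up and then $l$ steps down. There are at most $N^{5l}$ of them, each of mass $N^{5(i-l)}M(u)$. Their contribution to $\sum_ve^{-\|x_u-x_v\|^2}M(v)/M(u)$ is thus at most
\[
N^{5i-(i-l)^2-3(i+l)}=N^{1-l-(i-l-1)^2}.
\]
The parent of $u$, for which $(i,l)=(1,0)$, contributes exactly $N$. Each of the fewer than $L^2$ other pairs $(i,l)$ contributes at most one. Every node except the root has a parent, which belongs to the other distribution. For the Gaussian kernel we therefore have
\[
D(P,Q)\le-\frac{L-1}L\cdot\frac{N-L^2}{N+L^2}+\frac1L ,
\]
which is less than $-1+\eps$ for large $N$.

To pass to the kernel $e^{-\|x-y\|}$, split the mass of each $u$ equally among $J$ points $(\sqrt{2R}\,x_u,\,Re_{u,a}/\sqrt2)$, $a=1,\dots,J$, where the vectors $e_{u,a}$ are orthonormal. Two distinct points that come from $u$ and $v$ are at distance $(R^2+2R\|x_u-x_v\|^2)^{1/2}$, also when $u=v$. As $J\to\infty$ the contribution of a point to its own kernel sums vanishes. So $D$ converges to its value on the tree for the kernel $\exp(-(R^2+2R\|x_u-x_v\|^2)^{1/2})$. Multiplying this kernel by $e^R$ does not change $D$, and the product tends to $e^{-\|x_u-x_v\|^2}$ as $R\to\infty$. Thus $D(P,Q)\le-1+\eps$ for suitable $R$ and $J$.

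Finally, for any $Q'$ the function $f=(KP-KQ')/(KP+KQ')=\tanh(\frac12\log KP-\frac12\log KQ')$ is $1$-Lipschitz and bounded by one. For every coupling,
\[
|D(P,Q')|=\tfrac12|\E[f(X)-f(Y)]|\le\E\min\{1,\|X-Y\|/2\},
\]
and the left side is at least $1-2\eps$ when $D(P,Q')\le-1+2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Suppose that $\kappa$ is proper. By Lemma~\ref{lem:crit}, the kernel
\begin{equation}\label{eq:H}
H(x,y)=\kappa(\|x\|)\,G(x,y)\,\kappa(\|y\|)=K(x,y)\big(\kappa(\|x\|)+\kappa(\|y\|)\big)
\end{equation}
is PSD. We test it on two concentric spheres and average over the scale. Define
\[
c(s)=\frac{\int_0^\infty\kappa(r\sqrt s)\kappa(r)r^{d-1}dr}{\int_0^\infty\kappa(r)^2r^{d-1}dr}.
\]
By monotonicity, $c(s)\ge1$ for $s\le1$. By the Cauchy-Schwarz inequality, $c(s)\le s^{-d/4}$ for all $s>0$. Let $\sigma_r$ be the uniform distribution on the sphere of radius $r$, and let $S_\rho=\|X-\rho Y\|^2$ for independent $X,Y\sim\sigma_1$. Expanding $H[\sigma_r-\rho^{d/2}\sigma_{\rho r}]\ge0$ and discarding one of the two non-negative cross terms gives
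\[
\rho^{d/2}\kappa(r)\,\E\kappa(r\sqrt{S_\rho})\le\kappa(r)\,\E\kappa(r\sqrt{S_1})+\rho^d\kappa(\rho r)\,\E\kappa(\rho r\sqrt{S_1}).
\]
Integrating against $r^{d-1}dr$, we obtain
\begin{equation}\label{eq:avg}
\rho^{d/2}\,\E c(S_\rho)\le2\,\E c(S_1).
\end{equation}
Let $b=(d-3)/2\ge73.5$. The density of $X\cdot Y$ at $t$ is proportional to $(1-t^2)^b$. Hence, up to a factor that does not depend on $\rho$, the density of $S_\rho$ is
\[
f_\rho(s)=\rho^{-1-2b}\big(4s-(s+1-\rho^2)^2\big)_+^b .
\]
Take $\rho^2=6/5$. For $4/5\le s<4$,
\[
\frac{\rho^{d/2}f_\rho(s)}{f_1(s)}=\rho^{1/2}\Big[\frac1\rho\Big(1+\frac{2/5-1/(25s)}{4-s}\Big)\Big]^b\ge\Big(\frac{71}{64\rho}\Big)^b\ge1.0127^{73.5}>\frac52 .
\]
Let $A_-$ and $A_+$ be the integrals of $cf_1$ over $(0,4/5)$ and $(4/5,4)$. Both are finite, and \eqref{eq:avg} gives $\frac52A_+\le2(A_++A_-)$, that is, $A_+\le4A_-$.

On the other hand,
\[
A_+\ge\int_{4/5}^1(3s)^b\,ds=\frac{3^b(1-0.8^{b+1})}{b+1}.
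\]
The function $s^{1/4}(4-s)$ increases on $(0,4/5]$, so on this interval $\sqrt s\,(4-s)\le3\theta\,(5s/4)^{1/4}$, where $\theta=3.2\sqrt{0.8}/3<0.9541$. Since $d/4=b/2+3/4$,
\[
A_-\le\int_0^{4/5}s^{-3/4}\big(\sqrt s\,(4-s)\big)^b\,ds\le\frac{4(3\theta)^b}{b+1}.
\]
As $\theta^b<0.032$, we get $A_-<0.13\,A_+$, which contradicts $A_+\le4A_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We use the following standard facts~\cite{bcr}.
\begin{enumerate}[(a)]
\item Products of PSD kernels are PSD, and $1/(a+b)$ is PSD on $(0,\infty)$.
\item If $\varphi$ is bounded and continuous and $\varphi(a+b)$ is PSD on $[0,\infty)$, then $\varphi$ is the Laplace transform of a finite positive measure on $[0,\infty)$.
\item If $\psi$ is a Bernstein function with $\psi(0)=0$ and $\rho(x,y)=\psi(\|x-y\|^2)$, then $\rho(x,0)+\rho(y,0)-\rho(x,y)$ and $e^{-t\rho}$, $t>0$, are PSD on every $\R^d$.
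\end{enumerate}

(i) By Lemma~\ref{lem:crit}, $\kappa$ is proper exactly when the kernel $H$ in \eqref{eq:H} is PSD. Let $X$ and $Y$ be independent and uniform on the spheres of radii $\sqrt a$ and $\sqrt b$. As $d\to\infty$, we have $\|X-Y\|^2\to a+b$ in probability, so $\E H(X,Y)\to\varphi(a+b)(\varphi(a)+\varphi(b))$. This shows that the condition is necessary.

Now assume the condition. Dividing by $\varphi(a)+\varphi(b)$ and using (a) and (b), we find that $\varphi(a)=\int e^{-at}d\gamma(t)$ for a probability measure $\gamma$. For a bounded real Borel function $F$ put
\[
\mathcal B(F)=\iint F(t)F(t+s)\,d\gamma(t)\,d\gamma(s).
\]
If $F(t)=\sum_ic_ie^{-a_it}$, then $\mathcal B(F)=\sum_{i,j}c_ic_j\varphi(a_i+a_j)\varphi(a_j)\ge0$. Such functions are dense in $L^2(\gamma+\gamma*\gamma)$, on which $\mathcal B$ is continuous. Hence $\mathcal B(F)\ge0$ for all $F$. We apply this to $F\mathbf 1_{(\tau,\infty)}$, and note that $t>\tau$ implies $t+s>\tau$. Integrating the resulting inequality against $j\tau^{j-1}d\tau$ shows that
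\begin{equation}\label{eq:tj}
\iint t^jF(t)F(t+s)\,d\gamma(t)\,d\gamma(s)\ge0
\end{equation}
for all $j\ge1$ for which the integral converges absolutely. The case $j=0$ is already known.

Let $\nu$ be a finitely supported signed measure on $\R^d$. For a multi-index $\iota$ put $F_\iota(t)=\int x^\iota e^{-t\|x\|^2}d\nu(x)$. Expanding $e^{2tx\cdot y}$ gives
\[
\tfrac12H[\nu]=\iint\varphi(\|x-y\|^2)\varphi(\|y\|^2)\,d\nu(x)\,d\nu(y)=\sum_\iota\iint\frac{(2t)^{|\iota|}}{\iota!}F_\iota(t)F_\iota(t+s)\,d\gamma(t)\,d\gamma(s).
\]
The convergence is absolute, since $\sum_\iota(2t)^{|\iota|}|x^\iota y^\iota|/\iota!\le e^{t\|x\|^2+t\|y\|^2}$. Every term is non-negative by \eqref{eq:tj}, so $H$ is PSD.

(ii) The Laplace transform $\varphi$ is holomorphic on $\Re z>0$. Adding the values of $\mathcal B$ at the real and imaginary parts of $t\mapsto e^{-zt}$ gives $\varphi(2\Re z)\Re\varphi(z)\ge0$. By the minimum principle, $\varphi$ maps the open right half-plane into itself. The Schwarz-Pick lemma then gives $|\varphi'(a)|\le\varphi(a)/a$ for $a>0$, so that $(a\varphi(a))'\ge0$.

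(iii) We apply (c) to $\psi=1/\varphi-1$, and write $\Gamma(x,y)=\rho(x,0)+\rho(y,0)-\rho(x,y)$. The kernel $K=1/(1+\rho)=\int_0^\infty e^{-t}e^{-t\rho}dt$ is PSD, and
\[
G=\frac{2+\rho(x,0)+\rho(y,0)}{1+\rho(x,y)}=1+K+\Gamma K .
\]
Hence $G[\nu]\ge K[\nu]$. Lemma~\ref{lem:crit}(ii), with $\Phi$ equal to the feature map of $K$ divided by $\sqrt2$, gives the bound. In particular $\kappa$ is proper in all dimensions, so $K=\int e^{-t\|x-y\|^2}d\gamma(t)$ as in (i). Here $\gamma(\{0\})=0$, because $\kappa$ vanishes at infinity. Every Gaussian kernel has a positive Fourier transform, so $K[P-Q]>0$ when $P\ne Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
In both settings $\Lambda(P,Q)$ is a norm of $P-Q$. We first check that
\begin{equation}\label{eq:noise}
\delta_n\le C\bar\delta,\qquad\E\Lambda(P_n,P)^2\le C\bar\delta .
\end{equation}
The first bound is \eqref{eq:cover}, with $\lceil\sqrt d/\lambda\rceil^d$ cubes of diameter at most $\lambda$ in (A), and with a single group in (B). In (B), the second bound follows from $\E\,\MMD(P_n,P)^2\le2/n$. In (A), the Cauchy-Schwarz inequality and the pointwise variance bound give
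\[
\E\|N_\lambda*(P_n-P)\|_1^2\le\frac Cn\iint(1+\|x\|)^{d+1}N_\lambda(x-y)^2\,dx\,dP(y)\le\frac C{n\lambda^d},
\]
because $N_1$ is bounded and decays exponentially, $\lambda\le1$, and $y\in[0,1]^d$.

(i) By Markov's inequality and \eqref{eq:det}, the test rejects whenever $\hD\ge C_0\delta_n/\sqrt\alpha$. By Theorems~\ref{thm:five} and~\ref{thm:free}, we have $\Lambda^2\le D$. So if the test does not reject, then $\Lambda(P_n,Q_n)^2\le\hD+C_0\delta_n\le C\bar\delta/\sqrt\alpha$. On this event,
\[
\Lambda(P,Q)^2\le3\Lambda(P,P_n)^2+3\Lambda(Q,Q_n)^2+3C\bar\delta/\sqrt\alpha .
\]
Multiplying by its indicator and taking expectations proves the claim.

(ii) For every $Q$ on $\mathcal X$, the same bounds and Jensen's inequality over the sample from $Q$ give
\[
1-2\mathcal L(Q)=\E[\hD\mid P_n]\ge\E[\Lambda(P_n,Q_n)^2\mid P_n]-C\bar\delta\ge\Lambda(P_n,Q)^2-C\bar\delta .
\]
This holds for all $Q$ simultaneously, so $\Lambda(P_n,\widehat Q)^2\le1-2\mathcal L(P)+2\eta+C\bar\delta$. When $Q=P$ the pooled sample is exchangeable, so $\E[1-2\mathcal L(P)]=-1/(n-1)<0$ by \eqref{eq:det}. The claim now follows from \eqref{eq:noise} and the triangle inequality.

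(iii) Let $g$ be the difference of the densities of $\widehat Q$ and $P$. Fix an integer $j>\beta$, and let $W_\lambda=(\delta_0-N_\lambda)^{*j}$, where $\delta_0$ is the point mass at zero. The signed measure $W_1$ has finite absolute moments of all orders. Its moments of order less than $j$ vanish, because its Fourier transform is $O(\|\xi\|^{2j})$ at zero.

Expand $g(x-z)$ in $z$ up to the largest integer order below $\beta$. The remainder has $L^1(dx)$ norm at most $C'\|z\|^\beta$. For $\|z\|\le1$ this follows from the H\"older condition and the bounded support, and for $\|z\|>1$ from the triangle inequality. Since $W_\lambda$ annihilates the Taylor polynomial, $\|W_\lambda*g\|_1\le C'\lambda^\beta$. Moreover, $\delta_0-W_\lambda=\sum_{i=0}^{j-1}(\delta_0-N_\lambda)^{*i}*N_\lambda$. Therefore
\[
\|g\|_1\le C'\lambda^\beta+2^j\|N_\lambda*g\|_1 .
\]
By (ii), $\E\|g\|_1^2\le C'(\lambda^{2\beta}+1/(n\lambda^d)+\eta)$, and it remains to insert $\lambda=n^{-1/(2\beta+d)}$.
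\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odds}]
Let $h=(P-Q)/2$, and let $M'$ be the empirical measure of $x_3,\dots,x_n$. Then
\[
\frac{p_{12}}{1-p_{12}}=\frac{K(x_1,x_2)}{(n-2)\,KM'(x_1)} ,
\]
which is bounded because $\mathcal X$ is. For every bounded $f$ we have $\E[s_if(x_i)]=\int f\,dh$. By independence and symmetry, the expectation in the theorem equals $\frac{n-1}{n-2}\E[\cE_{M'}(h)]$. This is zero if $h=0$. The assumption of Lemma~\ref{lem:crit}(ii) was verified in the proofs of Theorems~\ref{thm:five}(i) and~\ref{thm:free}(iii), with $\|h\|_\Phi=\Lambda(P,Q)$. Hence $\cE_{M'}(h)\ge\Lambda(P,Q)^2$ for every value of $M'$.
\end{proof}

\end{document}
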